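# An Elementary Proof of the Admissible-Correlation Parametrization for the Multidimensional Integral Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) process describes trajectories whose coordinates are correlated and have different Hurst parameters. Ramírez-González, Chacón-Montalván, Moraga and Sun proved that an explicit map sends a cube bijectively onto its admissible correlation region. Their argument depends on the existence theorem for multivariate fractional Brownian motion. We prove the same theorem, with its inverse formula and for all Hurst parameters, by computing one second derivative and completing squares. The existence theorem is replaced by the comparison $\pi^2/6<\pi^2/4$. The argument extends to every dimension. We also give a short common derivation of the large-lag limits for cross-covariances and separated increments.

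## 1. Introduction

Continuous-time models of animal movement often obtain position by integrating a random velocity. Johnson et al. (2008) used an Ornstein–Uhlenbeck velocity, and Ramírez-González and Sun (2023) allowed longer memory by substituting the fractional process of Cheridito et al. (2003). When several coordinates are modeled jointly, the permitted correlations depend on the Hurst parameters. A likelihood must then be maximized over a region that moves with the other parameters.

Ramírez-González et al. (2026), cited below as RCMS, introduced the joint model and removed this obstacle. Their Theorem 2 is an explicit bijection from $(-1,1)^3$ onto the admissible region. It rescales the partial-correlation coordinates of Joe (2006) and Lewandowski et al. (2009), whose relation to Schur complements and Cholesky factors is described by Forrester and Zhang (2018).

Matrix algebra alone does not prove this theorem. The scale factors are ratios of gamma and sine functions, and the rescaled correlations must be shown to stay in $(-1,1)$. For this step, RCMS quote the existence criterion for multivariate fractional Brownian motion (Amblard et al., 2013, Proposition 9), which is derived from the spectral representation of Didier and Pipiras (2011). The resulting process gives a nonstrict bound on the correlations, and a perturbation argument makes the bound strict.

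In this article, we replace that chain of results with a one-line proof that $\Gamma(1+h)\sin(\pi h/2)$ is log-concave. A single sum-of-squares identity then gives both directions of the bijection. The only property of the gamma function that we use, apart from positivity, is the series for $(\log\Gamma)''$. We also reprove the two asymptotic results of RCMS, their Propositions 3 and 4, from one first-order differential equation.

Section 2 gives the model and states the results. Section 3 compares the proofs with earlier ones, and Section 4 concludes. Appendix A proves the asymptotic results. Appendix B proves the parametrization theorem and can be read independently of Appendix A.

## 2. The multidimensional integral fractional Ornstein–Uhlenbeck process

### 2.1. Model definition and covariance construction

For $i=1,\ldots,p$, fix $H_i\in(0,1)$ and $\beta_i,\sigma_i>0$, and put $h_{ij}=H_i+H_j$. A real vector $\rho=(\rho_{i,j})_{i<j}$ is always extended by $\rho_{j,i}=\rho_{i,j}$ and $\rho_{i,i}=1$. The well-balanced multivariate fractional Brownian motion $W$ has kernel

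$$
K_{i,j}(u,v)=\frac{\rho_{i,j}}2\left(u^{h_{ij}}+v^{h_{ij}}-|v-u|^{h_{ij}}\right),\qquad u,v\ge0. \tag{1}
$$

Up to a deterministic mean, the $i$th mifOU position is $\mu_i(t)=\sigma_i\int_0^te^{-\beta_i(t-u)}W_i(u)\,du$. The covariance of $\mu_i(s)$ and $\mu_j(t)$ is therefore

$$
R_{i,j}(s,t)=\sigma_i\sigma_j\int_0^s\!\int_0^t e^{-\beta_i(s-u)}K_{i,j}(u,v)\,e^{-\beta_j(t-v)}\,dv\,du. \tag{2}
$$

Following RCMS, set

$$
\Gamma_{i,j}=\Gamma(1+h_{ij})\sin\frac{\pi h_{ij}}2>0,\qquad Q(\rho)=\left(\rho_{i,j}\Gamma_{i,j}\right)_{i,j=1}^p,
$$

and define the admissible region by

$$
\mathcal R_H=\left\{\rho\in(-1,1)^{p(p-1)/2}:\ Q(\rho)\succ0\right\}. \tag{3}
$$

The name reflects the criterion of Amblard et al. (2013, Proposition 9): the kernel (1) is a covariance exactly when $Q(\rho)$ is positive semidefinite. That criterion motivates definition (3), but none of our proofs uses it.

### 2.2. Covariance and dependence properties

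Fix a pair $(i,j)$, possibly with $i=j$, and write

$$
h=h_{ij},\qquad \lambda=\frac{\sigma_i\sigma_j\rho_{i,j}}2,\qquad I_q(a)=\int_0^ae^{-\beta_i(a-u)}u^q\,du\quad(a\ge0,\ q>0).
$$

In particular, $I_1(a)=a/\beta_i-(1-e^{-\beta_ia})/\beta_i^2$. The next two statements are Propositions 3 and 4 of RCMS. Both are proved in Appendix A.

**Proposition 1.** *For $s,t\ge0$, as $T\to\infty$,*

$$
\begin{aligned}
R_{i,j}(s,t+T)&\longrightarrow \lambda I_h(s)/\beta_j &&\text{if } h<1,\\
R_{i,j}(s,t+T)&\longrightarrow 2\lambda I_1(s)/\beta_j &&\text{if } h=1,\\
T^{1-h}R_{i,j}(s,t+T)&\longrightarrow \lambda hI_1(s)/\beta_j &&\text{if } h>1.
\end{aligned}
$$

**Proposition 2.** *For $0\le r<\nu$ and $0\le s<t$, let*

$$
\gamma(T)=\operatorname{cov}\{\mu_i(\nu)-\mu_i(r),\ \mu_j(T+t)-\mu_j(T+s)\}.
$$

*Then, as $T\to\infty$,*

$$
T^{2-h}\gamma(T)\longrightarrow\lambda h(h-1)\,\frac{t-s}{\beta_j}\left[\frac{\nu-r}{\beta_i}+\frac{e^{-\beta_i\nu}-e^{-\beta_ir}}{\beta_i^2}\right]. \tag{4}
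$$

*When $h=1$, moreover, $\gamma(T)=O(e^{-\beta_jT})$.*

The last bound is the rate reached in the proof in RCMS, and it implies the weaker one in their statement. The bracket in (4) equals $I_1(\nu)-I_1(r)$, which is positive because $I_1$ is strictly increasing. Hence, for $\rho_{i,j}\ne0$, the series $\sum_n|\gamma(n)|$ diverges precisely when $H_i+H_j>1$.

### 2.3. Admissible correlation parametrization

Define the scale factors and normalized correlations

$$
c_{i,j}=\frac{\sqrt{\Gamma_{i,i}\Gamma_{j,j}}}{\Gamma_{i,j}},\qquad r_{i,j}=\frac{\rho_{i,j}}{c_{i,j}}.
$$

In this notation, Theorem 2 of RCMS reads as follows.

**Theorem 1.** *Let $p=3$ and $H_1,H_2,H_3\in(0,1)$. The map*

$$
T_H(z)=\left(c_{1,2}z_{1,2},\ \ c_{1,3}z_{1,3},\ \ c_{2,3}\Big[z_{1,2}z_{1,3}+z_{2,3}\sqrt{1-z_{1,2}^2}\sqrt{1-z_{1,3}^2}\Big]\right) \tag{5}
$$

*is a bijection from $(-1,1)^3$ onto $\mathcal R_H$. Its inverse is*

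$$
T_H^{-1}(\rho)=\left(r_{1,2},\ \ r_{1,3},\ \ \frac{r_{2,3}-r_{1,2}r_{1,3}}{\sqrt{1-r_{1,2}^2}\sqrt{1-r_{1,3}^2}}\right). \tag{6}
$$

RCMS remark, without proof, that the construction is available in any dimension. To state this explicitly, split $z=(z_{i,j})_{i<j}\in(-1,1)^{p(p-1)/2}$ into $a=(z_{1,2},\ldots,z_{1,p})^\intercal$ and the remaining entries $z'$. Let $S_a$ be the diagonal matrix with entries $\sqrt{1-a_k^2}$. The usual partial-correlation recursion is

$$
\Phi_1=(1),\qquad \Phi_p(z)=\begin{pmatrix}1&a^\intercal\\ a&aa^\intercal+S_a\Phi_{p-1}(z')S_a\end{pmatrix}.
$$

**Proposition 3.** *For every $p\ge2$ and $H\in(0,1)^p$, the map $z\mapsto\big(c_{i,j}\Phi_p(z)_{i,j}\big)_{i<j}$ is a bijection from $(-1,1)^{p(p-1)/2}$ onto $\mathcal R_H$.*

Theorem 1 and Proposition 3 are proved in Appendix B.

## 3. Comparison with earlier arguments

### 3.1. The parametrization theorem

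The analytic content of Theorem 1 is the inequality $c_{i,j}\le1$. It is necessary, since otherwise (5) would leave the cube, and Appendix B shows that it is sufficient.

The inequality itself is known. Amblard et al. (2013, Section 3.4) identify $c_{i,j}$ as the largest correlation between two components of a multivariate fractional Brownian motion. The same ratio occurs in the covariance of multifractional Brownian motion (Ayache et al., 2000). The spectral argument can be reduced to the Cauchy–Schwarz inequality and the classical formula

$$
\int_0^\infty\frac{1-\cos x}{x^{1+h}}\,dx=\frac{\pi}{2\,\Gamma(1+h)\sin(\pi h/2)},\qquad 0<h<2,
$$

but even then it requires the evaluation of a fractional Fourier integral.

Our simplification is to differentiate the explicit constant twice. No process is constructed and no integral is evaluated. The strict bound $|\rho_{i,j}|<1$ follows directly, so the perturbation step also disappears.

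The algebraic half of our proof is the classical Cholesky factorization in partial-correlation coordinates (see Forrester and Zhang, 2018, Section 2), and we claim no novelty for it. Writing it as a sum of squares treats both directions at once, without determinants.

### 3.2. The large-lag limits

Large-lag expansions for the stationary velocity were obtained by Cheridito et al. (2003) in one dimension and by Dugo et al. (2024, Theorem 2.3) in several. For the position process, RCMS split the covariance integral at $T/2$ and estimate the tail. They then treat the ranges of $h$ separately. Their increment limit uses dominated convergence for a fourfold integral, with a further calculation at $h=1$.

We use instead that $R_{i,j}(a,\cdot)$ solves a linear differential equation. Applying l'Hôpital's rule to the solution gives Proposition 1, and applying it to the derivative gives Proposition 2. This device is the standard solution of an exercise associated with Hardy, that $y+y'\to L$ implies $y\to L$ (see Landau and Jones, 1983).

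## 4. Conclusions

The admissible-correlation parametrization of the mifOU process follows from the concavity of one explicit function and a sum-of-squares identity. The proof covers all Hurst parameters and extends by induction to all dimensions. The large-lag limits follow from a first-order differential equation. The existence theory of multivariate fractional Brownian motion is still needed to interpret admissible parameters as stochastic models, but it plays no part in these proofs.

## Appendix A. Proofs of the covariance and dependence results

**Lemma A.1.** *Let $\beta>0$ and $\alpha,L\in\mathbb R$, and let $y$ be differentiable for large $x$. If $x^{-\alpha}\{y'(x)+\beta y(x)\}\to L$ as $x\to\infty$, then $x^{-\alpha}y(x)\to L/\beta$.*

**Proof.** L'Hôpital's rule (Rudin, 1976, Theorem 5.13) states that $U'/V'\to\ell$ implies $U/V\to\ell$, provided that $V\to\infty$ and $V'\neq0$ for large $x$. Take $U=e^{\beta x}y$ and $V=e^{\beta x}x^\alpha$, for which

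$$
\frac{U'}{V'}=\frac{x^{-\alpha}(y'+\beta y)}{\beta+\alpha/x}\longrightarrow\frac L\beta. \qquad\square
$$

**Proof of Proposition 1.** Fix $a\ge0$ and put $y_a(x)=R_{i,j}(a,x)$. For $q\in\mathbb R$ and $x>a$, define

$$
F_q(x)=\int_0^ae^{-\beta_i(a-u)}\{x^q-(x-u)^q\}\,du.
$$

By the mean value theorem, the term in braces equals $qu\xi^{q-1}$ for some $\xi\in[x-a,x]$. Since $\xi/x\to1$ uniformly in $u$,

$$
x^{1-q}F_q(x)\longrightarrow qI_1(a). \tag{A.1}
$$

The kernel (1) is continuous, so we may differentiate (2) in its second argument. For $x>a$, this gives

$$
y_a'(x)+\beta_jy_a(x)=\sigma_i\sigma_j\int_0^ae^{-\beta_i(a-u)}K_{i,j}(u,x)\,du=\lambda I_h(a)+\lambda F_h(x). \tag{A.2}
$$

By (A.1), the right side is $\lambda I_h(a)+\lambda hI_1(a)x^{h-1}+o(x^{h-1})$. Apply Lemma A.1 with $\alpha=\max(0,h-1)$. Taking $a=s$ and $x=t+T$ gives all three limits. $\square$

**Proof of Proposition 2.** On $(a,\infty)$ we have $F_h'=hF_{h-1}$. Thus (A.2) shows that $y_a'$ is differentiable there, with

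$$
y_a''+\beta_jy_a'=\lambda hF_{h-1}. \tag{A.3}
$$

Use (A.1) with $q=h-1$, and apply Lemma A.1 to $y_a'$ with $\alpha=h-2$. We obtain

$$
x^{2-h}y_a'(x)\longrightarrow\lambda h(h-1)I_1(a)/\beta_j.
$$

Now let $y=y_\nu-y_r$. Bilinearity and the mean value theorem give, for large $T$,

$$
\gamma(T)=y(T+t)-y(T+s)=(t-s)\,y'(\xi_T),\qquad \xi_T\in(T+s,T+t).
$$

Since $\xi_T/T\to1$, this proves (4). If $h=1$, the right side of (A.3) vanishes because $F_0=0$. Then $y'$ is a constant multiple of $e^{-\beta_jx}$ on $(\nu,\infty)$, and so $\gamma(T)=O(e^{-\beta_jT})$. $\square$

## Appendix B. Admissible-correlation parametrization

We use the standard series $(\log\Gamma)''(x)=\sum_{n\ge0}(x+n)^{-2}$ for $x>0$ (Abramowitz and Stegun, 1964, formula 6.4.10). It is the second logarithmic derivative of the product formula for $\Gamma$.

**Proof of Theorem 1.** For $0<h<2$, let $\varphi(h)=\log\{\Gamma(1+h)\sin(\pi h/2)\}$. Then

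$$
\varphi''(h)=\sum_{n\ge1}\frac1{(n+h)^2}-\frac{\pi^2}{4\sin^2(\pi h/2)}<\frac{\pi^2}6-\frac{\pi^2}4<0. \tag{B.1}
$$

By concavity, $\log c_{i,j}=\tfrac12\varphi(2H_i)+\tfrac12\varphi(2H_j)-\varphi(H_i+H_j)\le0$, so $c_{i,j}\le1$.

For any real vector $\rho$, the matrix $C=(r_{i,j})$ has unit diagonal. It arises from $Q(\rho)$ by dividing row $i$ and column $i$ by $\sqrt{\Gamma_{i,i}}$ for each $i$, so $Q(\rho)\succ0$ if and only if $C\succ0$. In that case, testing $C$ on the vectors $e_i\pm e_j$ gives $|r_{i,j}|<1$ for $i\ne j$, and therefore $|\rho_{i,j}|=c_{i,j}|r_{i,j}|<1$. Thus

$$
\rho\in\mathcal R_H\iff C\succ0. \tag{B.2}
$$

The third coordinate of (5) is affine in $z_{2,3}$ with positive slope. Solving for $z$ shows that (5) is a bijection from $(-1,1)^2\times\mathbb R$ onto $\{\rho\in\mathbb R^3:|r_{1,2}|,|r_{1,3}|<1\}$, with inverse (6). The latter set contains $\mathcal R_H$. For corresponding points $z$ and $\rho$, and for $x\in\mathbb R^3$, put $u=x_2\sqrt{1-z_{1,2}^2}$ and $v=x_3\sqrt{1-z_{1,3}^2}$. Then

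$$
x^\intercal Cx=(x_1+z_{1,2}x_2+z_{1,3}x_3)^2+(u+z_{2,3}v)^2+(1-z_{2,3}^2)\,v^2.
$$

The three linear forms being squared are triangular in $x$ with nonzero diagonal coefficients, hence linearly independent. Therefore $C\succ0$ if and only if $|z_{2,3}|<1$. By (B.2), the bijection carries $(-1,1)^3$ exactly onto $\mathcal R_H$. $\square$

**Proof of Proposition 3.** The proof of (B.2) holds for every $p$. It therefore suffices to show that $\Phi_p$ is a bijection onto the positive-definite matrices with unit diagonal, which is trivial for $p=1$.

For $p\ge2$, fix $a\in(-1,1)^{p-1}$. Since $S_a$ is invertible, the relation

$$
C=\begin{pmatrix}1&a^\intercal\\ a&aa^\intercal+S_aC'S_a\end{pmatrix}
$$

is a bijection between symmetric unit-diagonal matrices $C'$ of order $p-1$ and symmetric unit-diagonal matrices $C$ with first row $(1,a^\intercal)$. Every positive-definite matrix with unit diagonal has a first row of this form. For $x=(x_1,w)\in\mathbb R\times\mathbb R^{p-1}$,

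$$
x^\intercal Cx=(x_1+a^\intercal w)^2+(S_aw)^\intercal C'(S_aw).
$$

Hence $C\succ0$ if and only if $C'\succ0$, and induction on $p$ completes the proof. $\square$
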